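\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fit}{\widehat\theta}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\LM}{LM}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Communication Cost of Exact Federated Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact federated estimator returns the value that the pooled records would give. We determine how many real numbers must be communicated for this, for every regular M-estimator with an analytic loss. Protocols may use any number of rounds, local optimization, private state, randomness, and free discrete communication, subject to piecewise smoothness. For $m$ clients with $n$ records each and $p$ parameters, the cost lies between $(m-1)d_{n-p(p+1)/2}+p$ and $(m-1)d_n+p$, where $d_n$ is the dimension of a minimal sufficient statistic of $n$ records. For a curved exponential family of order $r\le n$, it is exactly $(m-1)r+p$, so interaction does not save a single number. This gives an interactive Pitman--Koopman--Darmois theorem: no other regular model can be fitted exactly with communication independent of sample size. Exact logistic regression costs asymptotically as much as moving the raw records to one site. We also prove that shared-state programs are complete for analytic statistics of weighted tables: a protocol with $K$ real messages can be replaced by $K^2+1$ adaptively chosen sums.
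\end{abstract}

\section{Introduction}\label{sec:introduction}

Federated analysis is often held to a strict standard: its output should equal that of the pooled analysis. Means and least squares meet this standard in one exchange of sums. Logistic regression is instead approximated, either by a one-shot surrogate or by an iteration that converges in the limit.

Mailis et al.~\cite{mailis} give exact federated computation a language. Its programs alternate client-local maps, aggregation into a shared state of fixed dimension, and shared post-processing. Their theory leaves three matters unresolved. The state dimension extracted from a program is only an upper bound. No statistic is proved to need unbounded state. Finally, their converse theorem starts from encoders already written in the language, so it does not say whether local training or private client memory would allow more statistics to be computed.

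This paper resolves the first two matters for analytic M-estimators and the third for analytic statistics of weighted tables. In each case the comparison class consists of general interactive protocols.

\textbf{Why interaction is the difficulty.} The Pitman--Koopman--Darmois theorem says that, among regular models, only exponential families have sufficient statistics of bounded dimension~\cite{darmois,koopman,pitman}. A federated protocol appears to need much less than sufficiency. It must find one minimizer, and it can adapt its questions to earlier answers. Moreover, the minimizer has a short certificate, consisting of one gradient from each client. A lower bound that grows with the sample size must therefore use the order in which information is revealed. Luo and Tsitsiklis~\cite{lt91} overcame this obstacle for a root of a univariate polynomial. For matrix inversion they obtained a quadratic bound under a restriction on the protocols~\cite{lt93}.

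\textbf{Ownership of parameter directions.} At the end of a protocol, each client has a space of perturbations of its local loss that the transcript does not detect. We show that the order of the messages induces coordinates on the parameter space and assigns each coordinate to one client. The lowest-order Taylor term of an undetected perturbation first depends on a coordinate assigned to its own client. Distinct clients therefore hide distinct leading monomials. Together they can withhold only about one client's worth of information.

\textbf{Contributions.}
\begin{enumerate}[leftmargin=*,topsep=0pt,itemsep=0pt]
\item \emph{Cost of exact estimation.} Theorem~\ref{thm:cost} determines the cost of every regular analytic M-estimator, up to $p(p+1)/2$ records per client. It is exact for exponential families once $n\ge r$.
\item \emph{Characterization and examples.} Corollary~\ref{cor:pkd} shows that bounded communication is possible precisely for curved exponential families. Corollary~\ref{cor:width} gives the minimum shared-state dimension over any number of rounds. Corollaries~\ref{cor:linear} and~\ref{cor:glm} treat least squares, matrix inversion, and logistic regression.
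\item \emph{Completeness of shared state.} Theorem~\ref{thm:complete} converts a general protocol into a program that only takes sums, at a quadratic cost in dimension.
\end{enumerate}

\textbf{Scope.} We count real numbers and require exact answers, as in the semantics of~\cite{mailis}. Some regularity is necessary, since one real number can otherwise encode a whole data set. We ask only that the transcript be continuously differentiable on some open set of inputs. Nonsmooth statistics such as quantiles are not covered.

\textbf{Paper structure.} Section~\ref{sec:model} defines protocols and models. Section~\ref{sec:cost} gives the cost of exact estimation, and Section~\ref{sec:complete} gives the completeness theorem. Section~\ref{sec:discussion} records limitations. Appendix~\ref{app:related} reviews earlier work, and the remaining appendices contain the proofs.

\section{Exact federated computation}\label{sec:model}

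This section defines the protocols to which the lower bounds apply, the summation programs with which they are compared, and the estimation problems. There are always $m\ge2$ clients, and analytic means real-analytic.

\subsection{Protocols and summation programs}

Client $c$ holds an input $x_c$ in a finite-dimensional real affine space. A target $\sigma$ is defined on a nonempty open set $\Omega$ of joint inputs $x=(x_1,\dots,x_m)$. A \emph{box} is a nonempty product $B=B_1\times\dots\times B_m$ of open sets.

\begin{definition}[Regular protocol]\label{def:regular}
A regular protocol of length $K$ for $\sigma$ consists of a box $B\subseteq\Omega$, speakers $c(1),\dots,c(K)$, and $C^1$ functions $s_1,\dots,s_K:B\to\RR$ such that, for some maps $\phi_t$ and $\psi$,
\[
s_t(x)=\phi_t\bigl(x_{c(t)},s_1(x),\dots,s_{t-1}(x)\bigr),
\qquad
\sigma(x)=\psi\bigl(s_1(x),\dots,s_K(x)\bigr)
\]
on $B$. The least length of a regular protocol is denoted by $\cost(\sigma)$.
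\end{definition}

This is a local version of Abelson's model~\cite{abelson}. Every message is visible to everyone, so server broadcasts are free. Private memory adds nothing, because a client can recompute it from its input and the transcript. The protocol may choose a box as small as it likes. This last freedom brings discontinuous programs within reach of the definition.

\begin{definition}[Tame protocol]\label{def:tame}
In a tame protocol, the clients and a server without data run programs on real registers, with branches, loops, and random real coins. Each primitive operation is definable, with real parameters, in $\RR_{\mathrm{an},\exp}$. Participants may broadcast bits and real numbers, and only the real numbers sent by clients are counted. The server produces the output.
\end{definition}

Here $\RR_{\mathrm{an},\exp}$ is the ordered real field with the exponential function and the analytic functions restricted to compact cubes. Its definable operations include arithmetic, comparisons, logarithms, and exact minimization of definable functions.

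\begin{proposition}[Tame protocols are regular somewhere]\label{prop:tame}
Let $\sigma$ be analytic. Suppose that on every input in $\Omega$ a tame protocol has positive probability of halting with output $\sigma(x)$ after at most $K$ counted messages. Then $\cost(\sigma)\le K$.
\end{proposition}

\begin{definition}[Summation program]\label{def:sum}
A summation program computes, in round $t$, the vector
\[
y_t=\sum_z g_t(z;y_1,\dots,y_{t-1})\in\RR^{D_t},
\]
where $z$ ranges over the records of all clients. Its output is a function of these sums. Its width is $D=\sum_tD_t$.
\end{definition}

These are iterative typed programs in the sense of~\cite{mailis}, with addition as the merge and with the per-record maps and decoder added as conservative primitives. If the maps $g_t$ are $C^1$, sending the client subtotals gives a regular protocol of length $mD$.

\subsection{Estimation models}

An \emph{estimation model} is an analytic loss $\ell:\cZ\times\Theta\to\RR$, where $\cZ\subseteq\RR^q$ and $\Theta\subseteq\RR^p$ are connected open sets. The main case is a negative log-likelihood. A local data set $a=(z_1,\dots,z_n)$ has loss $L(a,\theta)=\sum_i\ell(z_i,\theta)$. Sample counts are public.

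Let $\cO$ be the space of analytic functions on $\Theta$ modulo constants. A perturbation $\xi\in\RR^{nq}$ of the data changes the local loss to first order by
\[
\Lambda(a)\xi:=\bigl[\theta\mapsto D_aL(a,\theta)\,\xi\bigr]\in\cO .
\]

\begin{definition}[Sufficient dimension and order]
The sufficient dimension of $n$ records is $d_n=\max_{a\in\cZ^n}\rank\Lambda(a)$, with $d_n=0$ for $n\le0$. The order of the model is $r=\sup_nd_n\le\infty$.
\end{definition}

The next proposition collects the classical meaning of these numbers; compare~\cite{barankin}.

\begin{proposition}[Sufficient statistics]\label{prop:sufficient}
\leavevmode
\begin{enumerate}[label=(\alph*),topsep=0pt,itemsep=0pt]
\item For $n\ge1$, one has $\min(n,r)\le d_n\le d_{n-1}+q$.
\item The order $r$ is the least number of terms in a representation
\begin{equation}\label{eq:expfam}
\ell(z,\theta)=\sum_{j=1}^rS_j(z)\eta_j(\theta)+\alpha(\theta)+\beta(z)
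\end{equation}
by analytic functions. It is infinite when there is no such representation.
\item Near every point of a dense open subset of $\cZ^n$, some analytic map into $\RR^{d_n}$ determines $L(a,\cdot)$ up to an additive constant.
\end{enumerate}
\end{proposition}

For likelihoods, \eqref{eq:expfam} describes a possibly curved exponential family.

\begin{definition}[Regular fit]\label{def:fit}
A regular fit for $m$ clients with $n$ records each is an analytic map $\fit:\Omega\to\Theta$ on a nonempty open set $\Omega\subseteq(\cZ^n)^m$ with the following properties. The point $\fit(x)$ is the unique minimizer of $\sum_cL(x_c,\cdot)$. The Hessian $H(x)$ of this sum at $\fit(x)$ is positive definite. For each client $c$, the derivative $D_{x_c}\fit$ has rank $p$. The minimum value is denoted by $v(x)$.
\end{definition}

The rank condition says that each client can move the estimate in every direction. The loss need not be convex.

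\section{The cost of exact estimation}\label{sec:cost}

There is an obvious exact protocol. All clients but one send sufficient statistics, and the last client announces the minimizer. The results of this section say that interaction gives almost no improvement on it. Their proofs are in Appendices~\ref{app:cost} and~\ref{app:corollaries}.

\subsection{The cost theorem}

\begin{theorem}[Cost of exact estimation]\label{thm:cost}
Let $\fit$ be a regular fit for $m$ clients with $n$ records each, and put $e=p(p+1)/2$. Then
\[
(m-1)\,d_{n-e}+p\;\le\;\cost(\fit)\;\le\;(m-1)\,d_n+p .
\]
If $d_n=r$, and in particular if $n\ge r$, then
\[
\cost(\fit)=(m-1)\,r+p .
\]
Both lower bounds, without the term $p$, also hold for $\cost(v)$.
\end{theorem}

The two sides of the first display differ by at most $(m-1)eq$, whatever the sample size. The last assertion concerns a single output number. It shows that computing the maximized log-likelihood is already subject to essentially the same lower bound as computing the whole estimate.

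\subsection{An interactive Pitman--Koopman--Darmois theorem}

\begin{corollary}[Bounded communication]\label{cor:pkd}
Fix $m$ and a model with a regular fit $\fit_n$ for every large $n$. The following are equivalent.
\begin{enumerate}[label=(\roman*),topsep=0pt,itemsep=0pt]
\item The numbers $\cost(\fit_n)$ are bounded.
\item The loss has the form~\eqref{eq:expfam} with $r<\infty$.
\item A one-round summation program, with an analytic per-record map independent of $n$, computes every $\fit_n$.
\end{enumerate}
If these conditions fail, then $\cost(\fit_n)\ge(m-1)(n-e)$.
\end{corollary}

The cost is thus either bounded or linear in $n$. In the bounded case, one round also attains the least possible state dimension.

\begin{corollary}[Minimum shared state]\label{cor:width}
Let $r<\infty$, and let $\fit$ be a regular fit with $m,n\ge r$. Among summation programs with $C^1$ per-record maps and any number of rounds, the least width that computes $\fit$ is $r$. The lower bound also holds for programs built from tame operations.
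\end{corollary}

\subsection{Linear and logistic regression}

\begin{corollary}[Least squares and matrix inversion]\label{cor:linear}
For least squares with $p$ covariates and $n\ge p(p+3)/2$ records per client,
\[
\cost(\fit)=(m-1)\frac{p(p+3)}2+p
\]
on the inputs where each local design has rank $p$. If two clients hold positive definite $k\times k$ matrices $X$ and $Y$, with $k\ge2$, the entry $\bigl((X+Y)^{-1}\bigr)_{11}$ has cost at least $k(k+1)/2-1$.
\end{corollary}

Hence the gradient-and-curvature message for linear regression in~\cite{mailis} is optimal once its repeated symmetric entries are removed. The second statement gives a quadratic bound for the problem of~\cite{lt93} over all regular and all tame protocols.

\begin{corollary}[Nonpolynomial regression losses]\label{cor:glm}
Let $\ell(z,\theta)=g(z^\top\theta)$ on $\RR^p\times\RR^p$, where $g:\RR\to\RR$ is analytic and not a polynomial. Every regular fit satisfies
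\[
(m-1)(n-e)\,p+p\;\le\;\cost(\fit)\;\le\;(m-1)\,np+p .
\]
For $n\ge p+1$, this applies to logistic regression, where $g(t)=\log(1+\exp(-t))$ and $z$ is the covariate vector multiplied by its label in $\{-1,1\}$.
\end{corollary}

The upper bound is the cost of moving every record to one client. For fixed $p$, no exact protocol saves more than a fraction $O(1/n)$ of it.

\section{Completeness of shared-state programs}\label{sec:complete}

We now turn to statistics that need not minimize a loss. A record consists of a type $j\in\{1,\dots,N\}$ and a positive real weight. The \emph{table} of a data set lists the total weight of each type, so pooling data sets adds their tables. A statistic is a function $F$ of the pooled table. In this setting additional rounds can help a great deal.

\begin{example}[Two rounds against one]
Let $N\ge2$ and $F(w)=\sum_jw_j\exp(js)$, where $s=\sum_jw_j$. Two successive sums compute $F$. Its gradient is $(\exp(js))_j$ plus a multiple of the all-ones vector, and this multiple varies when $s$ is fixed. The gradients therefore span $\RR^N$, and a single round of linear sums needs $N$ coordinates.
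\end{example}

The next theorem says that, up to a square in the dimension, adaptive choice of sums accounts for all the power of general protocols. It is proved in Appendix~\ref{app:complete}.

\begin{theorem}[Completeness of summation]\label{thm:complete}
Let $F:(0,\infty)^N\to\RR$ be analytic. Suppose that a tame two-client protocol computes $F(a+b)$ for all $a,b\in(0,\infty)^N$ with at most $K$ counted messages. Then a summation program with at most $K+1$ rounds and width at most $K^2+1$ computes $F$ on every pooled table in $(0,\infty)^N$, for any number of clients. Its per-record maps are linear in the weight.
\end{theorem}

The bounds do not depend on $N$, and the program is correct on the whole domain. Nothing is assumed about mergeability of the original messages. Thus, local optimization and persistent private state do not enlarge the class of these statistics that can be computed with bounded communication. The shared maps that select the next sums are not claimed to be efficient.

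\section{Discussion}\label{sec:discussion}

For exact analytic M-estimation, the one-round programs of~\cite{mailis} already reach every model that a regular protocol can fit with bounded communication. For the remaining models, a method with bounded communication must approximate.

The bounds do not conflict with the fast convergence of Newton's method, and they give no rate in terms of accuracy. They do imply an error floor. Fix a box, a length $K<\cost(\fit)$, and a bound on the $C^2$ norms of the message rules and decoder, defined for all real transcripts. Such protocols cannot have arbitrarily small uniform error, since the Arzel\`a--Ascoli theorem would produce an exact $C^1$ limit.

We have not closed the gap between $d_{n-e}$ and $d_n$, and we do not know whether the square in Theorem~\ref{thm:complete} is necessary. Messages that are merely continuous would require different methods.

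\appendix

\section{Related work}\label{app:related}

\subsection{Communication with real-valued messages}

Abelson~\cite{abelson} bounded smooth two-party communication below by the rank of a mixed Hessian. For the minimum value $v$, that rank is at most $p$ for every $n$. The message-space theory of Mount and Reiter~\cite{mount} concerns verification, which is cheap for the problems studied here.

The closest work is that of Luo and Tsitsiklis. In~\cite{lt91} they prove that a root of a sum of two univariate polynomials with $k$ coefficients needs $k$ messages, far above Abelson's bound. This is a one-parameter, two-client antecedent of Theorem~\ref{thm:cost}. The analysis of tangent spaces to the level sets of messages, which we use throughout, comes from this line of work. In~\cite{lt93} they prove a quadratic bound for an entry of $(X+Y)^{-1}$ for a restricted class of protocols. To our knowledge, the ownership argument and the resulting bounds for general M-estimators are new.

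Bounds on bits or rounds for distributed optimization appear in~\cite{tl87,arjevani,vempala}. They concern finite messages or restricted algorithms and do not bound the number of real messages.

\subsection{Sufficiency and lossless federated inference}

Corollary~\ref{cor:pkd} is an interactive counterpart of the theorem of Darmois, Koopman, and Pitman~\cite{darmois,koopman,pitman}, in which only the estimate has to be recovered. Rank formulas for the dimension of a sufficient statistic go back to Barankin and Katz~\cite{barankin}. Wagstaff et al.~\cite{wagstaff} give dimension bounds for continuous one-round sum representations. Lossless one-shot methods exist for linear mixed models~\cite{dlmm,hanada}. For other likelihoods, methods use iteration~\cite{glore} or Taylor approximation of local losses~\cite{montagnani}.

\subsection{Linear queries and genericity}

Theorem~\ref{thm:complete} is an analytic counterpart of the theorem of Hatami, Hosseini, and Lovett~\cite{hhl}, which converts protocols for XOR functions into parity decision trees at polynomial cost. It is also related to the reduction of turnstile streaming to linear sketches~\cite{lnw}. Our proof uses Hessian rank and is different from both. Counting dimensions by leading monomials is standard in the theory of Gr\"obner bases. Lemma~\ref{lem:exceptional} adapts the dimension count behind Sontag's identifiability theorem~\cite{sontag} and the finite witness theorem of Amir et al.~\cite{amir}.

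\section{Proofs of the preliminary propositions}\label{app:prelim}

We repeatedly use the identity theorem: a nonzero analytic function on a connected open set has a zero set of measure zero, and it vanishes to finite order at each point.

\begin{proof}[Proof of Proposition~\ref{prop:tame}]
We use analytic cell decomposition in $\RR_{\mathrm{an},\exp}$~\cite{vdd}. Given finitely many definable functions on a definable set, that set is a finite union of open cells on which all the functions are analytic and lower-dimensional cells, which have measure zero.

By Fubini's theorem, the coins can be fixed so that the protocol succeeds on a set of inputs of positive measure. A halting execution follows one of countably many paths, where a path records all branches and bits. Some path with at most $K$ counted messages is therefore followed by a set of successful inputs of positive measure.

The inputs following this path form a definable set, and the messages and output are definable functions on it. Hence there is a connected box in $\Omega$ on which the path is followed, these functions are analytic, and the successful inputs have positive measure. By the identity theorem, the output equals $\sigma$ on the whole box. With the coins and path fixed, each message depends only on its sender's input and the earlier counted messages. This is a regular protocol.
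\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sufficient}]
Let $\cF\subseteq\cO$ be the span of the spaces $\im\Lambda(z)$ for single records $z$. For $a=(z_1,\dots,z_n)$, we have $\im\Lambda(a)=\sum_i\im\Lambda(z_i)$. One record adds at most $q$ dimensions, and a suitable record adds at least one until $\cF$ is reached. This proves (a) and shows that $r=\dim\cF$.

For a $d$-dimensional subspace of $\cO$, there are points $\theta_0,\dots,\theta_d$ such that the functionals $f\mapsto f(\theta_j)-f(\theta_0)$ are coordinates on it. Suppose $\cF$ has a finite basis $\eta_1,\dots,\eta_r$. Integrating $D_z\ell$ along a path from a fixed $z_0$ shows that $\ell(z,\cdot)-\ell(z_0,\cdot)\in\cF$. Its coefficients $S_j(z)$ are linear combinations of evaluations and hence analytic. This gives~\eqref{eq:expfam}. Conversely, differentiating any such representation shows that its functions $\eta_j$ span a space containing $\cF$. This proves (b).

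The rank of $\Lambda(a)$ equals $d_n$ on a dense open set, by the identity theorem. At a point of this set, choose coordinates on $\im\Lambda(a)$ as above and put $S(a)=(L(a,\theta_j)-L(a,\theta_0))_{j=1}^{d_n}$. Nearby, $DS$ has rank $d_n$ and $\ker\Lambda\subseteq\ker DS$, so the two kernels agree. In a small neighborhood the fibers of $S$ are connected, and the class of $L(a,\cdot)$ in $\cO$ is constant along them. This proves (c).
\end{proof}

\section{Proof of the cost theorem}\label{app:cost}

\subsection{Rectangles and their tangent spaces}\label{app:rectangles}

Consider any regular protocol, and write $s_{\le t}=(s_1,\dots,s_t)$. Restricting it to a smaller box gives another regular protocol. A continuous matrix function has constant rank on some smaller box, namely near a point of maximal rank. We may therefore assume that every $D_{x_c}s_{\le t}$ has constant rank on $B$.

The inputs that give the same first $t$ messages as $x$ form a rectangle $R_t(x)=\prod_cA_{t,c}(x)$, where
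\[
A_{t,c}(x)=\{a\in B_c:\ \phi_j(a,s_{\le j-1}(x))=s_j(x)\text{ for all }j\le t\text{ with }c(j)=c\}.
\]
This follows by induction on $t$. In particular, $A_{t,c}(x)$ is the level set of $s_{\le t}$ through $x$ when the other inputs are held fixed. By the constant rank theorem, it is a $C^1$ submanifold whose tangent space at $x_c$ is
\[
T_{t,c}(x)=\ker D_{x_c}s_{\le t}(x).
\]
These spaces depend continuously on $x$ and have two further properties.
\begin{enumerate}[label=(R\arabic*),itemsep=0pt]
\item If $x'\in R_t(x)$ and $x'_c=x_c$, then $T_{t,c}(x')=T_{t,c}(x)$. Indeed, $A_{t,c}(x')=A_{t,c}(x)$.
\item If $c\ne c(t)$, then $T_{t,c}=T_{t-1,c}$, because $A_{t,c}=A_{t-1,c}$. If $c=c(t)$, then $T_{t,c}$ has codimension at most one in $T_{t-1,c}$.
\end{enumerate}
Property (R2) gives
\begin{equation}\label{eq:codim}
K\ge\sum_c\operatorname{codim}T_{K,c}(x).
\end{equation}

\subsection{Hidden variations}

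Now suppose the protocol computes $\fit$ or $v$. Define
\[
\cT_{t,c}=\Lambda(x_c)T_{t,c},\qquad
W_{t,c}=\{\nabla f(\fit(x)):f\in\cT_{t,c}\},\qquad
U_{t,c}=W_{t,c}^\perp,\qquad
V_{t,c}=\bigcap_{c'\ne c}U_{t,c'} .
\]
All four depend on $x$. The space $\cT_{t,c}$ consists of the variations of client $c$'s loss that are still hidden at time $t$, and it decreases with $t$. Shrink the box so that every $W_{t,c}$ has constant dimension. Then $W_{t,c}$ and $U_{t,c}$ are continuous in $x$.

Differentiating the stationarity equation gives
\begin{equation}\label{eq:influence}
D_{x_c}\fit(x)\,\xi=-H(x)^{-1}\nabla\bigl(\Lambda(x_c)\xi\bigr)(\fit(x)).
\end{equation}
By Definition~\ref{def:fit}, it follows that $W_{0,c}=\RR^p$ and $V_{0,c}=0$ for every $c$.

\begin{lemma}[Terminal condition]\label{lem:terminal}
If the protocol computes $\fit$, then $W_{K,c}=0$ for all $c$. If it computes either $\fit$ or $v$, then $\sum_cV_{K,c}=\RR^p$.
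\end{lemma}

\begin{proof}
The output is constant on $R_K(x)$. For the output $\fit$, both claims follow from~\eqref{eq:influence}.

Suppose the output is $v$. Let $\xi\in T_{K,c}(x)$ and let $f=D_{x_c}L(x_c,\cdot)\xi$, regarded as an actual function. By stationarity, $D_{x_c}v(x')\xi=f(\fit(x'))$ whenever $x'_c=x_c$. By (R1), this vanishes when also $x'\in R_K(x)$. Differentiate along $A_{K,c'}(x)$ for $c'\ne c$. Equation~\eqref{eq:influence} gives $w^\top H^{-1}w'=0$ for all $w\in W_{K,c}$ and $w'\in W_{K,c'}$. Since $H$ is positive definite, the sum of the spaces $W_{K,c}$ is direct. Hence $\bigcap_c\sum_{c'\ne c}W_{K,c'}=0$. Taking orthogonal complements proves the claim.
\end{proof}

Fix $x\in B$. For nonzero $f\in\cO$, its \emph{initial form} is the nonzero homogeneous term of lowest positive degree in the Taylor series of $h\mapsto f(\fit(x)+h)$. A polynomial $P$ is \emph{invariant} under a subspace $E$ if $\partial_uP\equiv0$ for all $u\in E$.

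\begin{lemma}[Propagation of invariance]\label{lem:propagation}
Let $P$ be the initial form of a nonzero $f\in\cT_{t,c}(x)$. If $P$ is invariant under $V_{t,c}(x)$, then it is invariant under $U_{t,c}(x)$.
\end{lemma}

\begin{proof}
Write $V=V_{t,c}(x)$, so that $V^\perp=\sum_{c'\ne c}W_{t,c'}(x)$. Let $u\in U_{t,c}(x)$ and $h\in H^{-1}V^\perp$. By~\eqref{eq:influence}, the other clients can move the estimate in direction $h$ without changing the first $t$ messages. That is, there is a $C^1$ curve $x(\varepsilon)$ in $R_t(x)$, starting at $x$ and with $x_c$ fixed, such that
\[
\fit(x(\varepsilon))=\fit(x)+\varepsilon h+o(\varepsilon).
\]
By (R1), the same $f$ belongs to $\cT_{t,c}(x(\varepsilon))$. By continuity, there are $u(\varepsilon)\in U_{t,c}(x(\varepsilon))$ tending to $u$. If $k$ is the degree of $P$, then
\[
0=u(\varepsilon)^\top\nabla f\bigl(\fit(x(\varepsilon))\bigr)
=\varepsilon^{k-1}\bigl(\partial_uP(h)+o(1)\bigr).
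\]
Thus, $\partial_uP$ vanishes on $H^{-1}V^\perp$. It is also invariant under $V$, because $P$ is. Positive definiteness of $H$ gives $\RR^p=V\oplus H^{-1}V^\perp$, so $\partial_uP\equiv0$.
\end{proof}

\subsection{Ownership and leading monomials}

A \emph{frame} is a pair $\tau=(\theta,Q)\in\Theta\times O(p)$. Frames form an analytic manifold of dimension $p+p(p-1)/2=e$.

List the monomials of positive degree in $y_1,\dots,y_p$ by increasing degree. Within one degree, put larger powers of $y_1$ first, break ties by larger powers of $y_2$, and so on. The \emph{leading monomial} of a nonzero $f\in\cO$ in the frame $\tau$ is the first monomial that occurs in the Taylor series of $y\mapsto f(\theta+Qy)$. For a finite-dimensional subspace $\cT\subseteq\cO$, let $\LM_\tau(\cT)$ be the set of leading monomials of its nonzero elements. This set increases with $\cT$, and Gaussian elimination gives
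\begin{equation}\label{eq:lm}
|\LM_\tau(\cT)|=\dim\cT .
\end{equation}

\begin{lemma}[Ownership]\label{lem:ownership}
For every $x\in B$, there is a frame $\tau=(\fit(x),Q)$ in which the sets $\LM_\tau(\cT_{K,c}(x))$, for $c=1,\dots,m$, are pairwise disjoint.
\end{lemma}

\begin{proof}
We construct subspaces $0=E_0\subset E_1\subset\dots\subset E_p=\RR^p$ with $\dim E_j=j$, and owners $o(1),\dots,o(p)$, with the following property.
\begin{quote}
$(*)$ If $c\ne o(j)$ and the initial form of a nonzero element of $\cT_{K,c}$ is invariant under $E_{j-1}$, then it is invariant under $E_j$.
\end{quote}

Suppose $E_{j-1}$ has been chosen. By Lemma~\ref{lem:terminal}, there is a first time $t$ at which $V_{t,c^*}\not\subseteq E_{j-1}$ for some client $c^*$. We have $t\ge1$, since all $V_{0,c}$ are zero. Choose $u\in V_{t,c^*}\setminus E_{j-1}$, and set $E_j=E_{j-1}+\RR u$ and $o(j)=c^*$.

Let $c\ne c^*$, so that $u\in U_{t,c}$. By minimality of $t$, we have $V_{t-1,c}\subseteq E_{j-1}$. If $c$ is the speaker at time $t$, then $V_{t,c}=V_{t-1,c}$ by (R2), and we apply Lemma~\ref{lem:propagation} at time $t$. Otherwise $U_{t,c}=U_{t-1,c}$, and we apply it at time $t-1$. In both cases an initial form from $\cT_{K,c}$ that is invariant under $E_{j-1}$ is annihilated by $\partial_u$. This proves $(*)$.

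Choose an orthogonal $Q$ whose first $j$ columns span $E_j$ for each $j$. Let $f\in\cT_{K,c}$ be nonzero with initial form $P$, and let $y_j$ be the first variable on which $P(Qy)$ depends. Then $c=o(j)$ by $(*)$. By the choice of order, $y_j$ is also the first variable in the leading monomial of $f$. That monomial therefore determines $c$.
\end{proof}

\subsection{Monomials shared by all clients}

It remains to find many monomials that lie in $\LM_\tau(\cT_{0,c})$ for every client. The frame depends on the data and on the protocol, so we need a statement that holds for all frames at once.

\begin{lemma}[Few exceptional records]\label{lem:exceptional}
Let $n=k+e$ with $k\ge1$, and let $\Phi(\tau,z_1,\dots,z_k)$ be analytic in a frame and $k$ records. For almost every $(z_1,\dots,z_n)\in\cZ^n$, the following holds. For every frame $\tau$ with $\Phi(\tau,\cdot)\not\equiv0$, there are indices $i_1<\dots<i_k$ such that $\Phi(\tau,z_{i_1},\dots,z_{i_k})\ne0$.
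\end{lemma}

\begin{proof}
Suppose the conclusion fails for $(\tau,z_1,\dots,z_n)$. Scan the records in order, trying each in the next empty slot of $\Phi(\tau,\cdot)$. Keep a record if the resulting function of the later slots is not identically zero, and reject it otherwise. Fewer than $k$ records are kept, so at least $e+1$ are rejected.

Consider a rejected record $z_i$. The later slots can be filled with rational points of $\cZ$ so that the function of the current slot is not identically zero. This function vanishes at $z_i$ to finite order. Hence one of its partial derivatives, possibly of order zero, vanishes at $z_i$ and has nonzero gradient there. We obtain
\[
\Psi_i(\tau,z_1,\dots,z_i)=0,\qquad \nabla_{z_i}\Psi_i(\tau,z_1,\dots,z_i)\ne0,
\]
where $\Psi_i$ belongs to a countable family of analytic functions determined by $\Phi$.

Take $e+1$ rejected indices. The differentials of their equations are independent, because $\Psi_i$ does not involve records after $z_i$. Thus, $(\tau,z_1,\dots,z_n)$ lies on one of countably many submanifolds of dimension $e+nq-(e+1)=nq-1$. Their projections to $\cZ^n$ have measure zero.
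\end{proof}

\begin{lemma}[Common monomials]\label{lem:common}
There are sets $\Gamma_\tau$ of $d_{n-e}$ monomials, one for each frame, such that almost every $a\in\cZ^n$ satisfies $\Gamma_\tau\subseteq\LM_\tau(\im\Lambda(a))$ for all $\tau$.
\end{lemma}

\begin{proof}
We may assume $k=n-e\ge1$. For $b\in\cZ^k$, let $M_j(\tau,b)$ be the matrix taking $\xi$ to the coefficients of the first $j$ monomials of $\Lambda(b)\xi$ in the frame $\tau$. Its entries are analytic in $(\tau,b)$. The $j$th monomial lies in $\LM_\tau(\im\Lambda(b))$ exactly when $\rank M_j>\rank M_{j-1}$.

Fix $\tau$ and put $\rho_j=\max_b\rank M_j(\tau,b)$. This sequence starts at $\rho_0=0$, rises in steps of at most one, and reaches its final value $d_k$ at some index $J$. Let $\Gamma_\tau$ consist of the $d_k$ monomials at which it rises.

For each $j\le J$ with $\rho_j>0$, choose a minor of $M_j$ of size $\rho_j$ that is not identically zero in $b$ at this $\tau$. Let $\Phi$ be the product of these minors. Since $\cZ^k$ is connected, $\Phi(\tau,\cdot)\not\equiv0$. Wherever $\Phi(\tau,b)\ne0$, all these ranks are maximal, so $\Gamma_\tau\subseteq\LM_\tau(\im\Lambda(b))$.

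There are only countably many finite products of minors. Apply Lemma~\ref{lem:exceptional} to each of them. The claim follows because $\im\Lambda(b)\subseteq\im\Lambda(a)$ when $b$ is a subtuple of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
For the upper bound, choose a box in $\Omega$ on which Proposition~\ref{prop:sufficient}(c) applies to every client. The first $m-1$ clients send $d_n$ numbers each. The last client then knows the pooled loss up to a constant and sends its minimizer.

For the lower bound, take a regular protocol for $\fit$ or $v$, with its box shrunk as above. Choose $x\in B$ such that each $x_c$ satisfies Lemma~\ref{lem:common} and has $\rank\Lambda(x_c)=d_n$. Let $\tau$ be the frame of Lemma~\ref{lem:ownership}, and put
\[
\Gamma=\bigcap_c\LM_\tau(\cT_{0,c}),\qquad \Gamma_c=\LM_\tau(\cT_{K,c}).
\]
Since $\cT_{0,c}=\im\Lambda(x_c)$, we have $|\Gamma|\ge d_{n-e}$. If $d_n=r$, then every $\cT_{0,c}$ equals the space $\cF$ of Appendix~\ref{app:prelim}, and $|\Gamma|=r$. By~\eqref{eq:codim}, \eqref{eq:lm}, and disjointness of the sets $\Gamma_c$,
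\[
K\ge\sum_c\bigl(\dim\cT_{0,c}-\dim\cT_{K,c}\bigr)
\ge\sum_c|\Gamma\setminus\Gamma_c|
=(m-1)|\Gamma|+\Bigl|\Gamma\setminus\bigcup_c\Gamma_c\Bigr| .
\]
This proves the bounds for $v$.

The monomials $y_1,\dots,y_p$ all lie in $\Gamma$, because $W_{0,c}=\RR^p$. If the output is $\fit$, none of them lies in any $\Gamma_c$, because $W_{K,c}=0$. The last term is then at least $p$.
\end{proof}

\section{Proofs of the corollaries}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:pkd}]
Under (ii), the $r$ sums of the functions $S_j$ and the public sample count determine the pooled loss up to a constant. This gives (iii). Sending client subtotals shows that (iii) implies (i). If (ii) fails, then $d_{n-e}\ge n-e$ by Proposition~\ref{prop:sufficient}. Theorem~\ref{thm:cost} gives the stated linear bound, so (i) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
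The sums of the $S_j$ have width $r$. A program of width $D$ gives $\cost(\fit)\le mD$, using Proposition~\ref{prop:tame} in the tame case. Theorem~\ref{thm:cost} then gives $D\ge r-(r-p)/m>r-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For the loss $(y-a^\top\theta)^2$ with record $(a,y)$, the space $\cF$ consists of the polynomials of degree at most two modulo constants. Thus, $r=p(p+3)/2$. When each local design has rank $p$, the Hessian is positive definite and each client can move $\fit$ in all directions by changing its responses. Theorem~\ref{thm:cost} applies.

For the second statement, take one positive definite matrix $X$ as a record, let $p=k-1$, and put $\ell(X,\theta)=(1,\theta^\top)X(1,\theta^\top)^\top$. Then $d_1=r=k(k+1)/2-1$. Write $Z=X+Y$ in blocks of sizes $1$ and $k-1$. The minimizer $-Z_{22}^{-1}Z_{21}$ is a regular fit, and the Schur complement formula gives $v=1/(Z^{-1})_{11}$. Apply the bound for $v$.
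\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:glm}]
We show that $d_n=np$. Take $z_i=iz$ for a fixed $z\ne0$, and write $g'(t)=\sum_ka_kt^k$ near zero. If $(\xi_1,\dots,\xi_n)\in\ker\Lambda$, then $\sum_i(\xi_i^\top\theta)g'(iz^\top\theta)$ is constant. Its homogeneous term of degree $k+1$ is
\[
a_k(z^\top\theta)^k\Bigl(\sum_{i=1}^n i^k\xi_i\Bigr)^{\!\top}\theta .
\]
Infinitely many $a_k$ are nonzero, so $\sum_ii^k\xi_i=0$ for infinitely many $k$. The largest index with $\xi_i\ne0$ would dominate this sum as $k\to\infty$. Hence every $\xi_i$ is zero, and Theorem~\ref{thm:cost} gives the bounds.

For logistic regression, let $\Omega$ be the set of inputs for which the origin is interior to the convex hull of the pooled records and no client's records lie in an affine hyperplane. It is open and nonempty for $n\ge p+1$. On $\Omega$, the pooled loss is coercive and has a positive definite Hessian, so its minimizer is unique and analytic in the data.

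The derivative of $\fit$ with respect to one record $z$ is $-H^{-1}\bigl(g'(t)I+g''(t)z\fit^\top\bigr)$, where $t=z^\top\fit$. Since $g'$ never vanishes, this matrix is singular only if $g'(t)+tg''(t)=0$. That equation reads $(t-1)\exp(t)=1$ and has a unique solution $t_0>1$. A client's records cannot all satisfy $z^\top\fit=t_0$, since they would then lie in an affine hyperplane. Thus, the fit is regular.
\end{proof}

\section{Proof of the completeness theorem}\label{app:complete}

A \emph{slice} is a nonempty intersection $C$ of $(0,\infty)^N$ with an affine subspace. Let $E$ be its direction space. For $w\in C$, let $G(w):E\to E$ be the Hessian of $F|_C$, and put $\rho(C)=\max_{w\in C}\rank G(w)$.

\begin{lemma}[Rank reduction]\label{lem:rank}
Under the hypothesis of Theorem~\ref{thm:complete}, every slice $C$ has $\rho(C)\le K$. If $\rho(C)\ge1$, there is a subspace $T\subseteq E$ of codimension at most $K$ such that $\rho(C\cap(w+T))<\rho(C)$ for every $w\in C$.
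\end{lemma}

\begin{proof}
Write $\rho=\rho(C)$ and assume $\rho\ge1$. Restrict both inputs to $\tfrac12C$. Their sum lies in $C$ by convexity. Proposition~\ref{prop:tame} gives a regular protocol for $F(a+b)$ on a box of these inputs, which we pad to length $K$. Use the notation of Appendix~\ref{app:rectangles}. The rank of $G$ equals $\rho$ on a dense open subset of $C$. Shrink the box so that $G(a+b)$ has rank $\rho$ and every space $G(a+b)T_{t,c}(a,b)$ has constant dimension. Fix $(a,b)$ in the box and put $w_0=a+b$.

The output is constant on the final rectangle. Differentiating once in each input shows that the bilinear form $G(w_0)$ vanishes on $T_{K,1}\times T_{K,2}$. Its rank is therefore at most the sum of the two codimensions, which is at most $K$ by~\eqref{eq:codim}.

Call client $c$ \emph{free} at time $t$ if $\dim G(w_0)T_{t,c}=\rho$, or equivalently if $T_{t,c}+\ker G(w_0)=E$. Both clients are free at time $0$. They are not both free at time $K$, since $G(w_0)\ne0$. Let $t$ be the first time at which a client is not free. By (R2), this client is the speaker, say client $1$, and client $2$ is still free. Put $T=T_{t,1}(a,b)$, which has codimension at most $K$. By (R1) and constancy of dimensions,
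\begin{equation}\label{eq:notfree}
T+\ker G(a+b')\ne E\qquad\text{for all }b'\in A_{t,2}(a,b).
\end{equation}

We extend this to a neighborhood of $w_0$. Let $\gamma$ be the gradient map of $F|_C$. By the constant rank theorem, $\gamma$ maps a neighborhood of $w_0$ onto a $\rho$-dimensional submanifold $M$, whose tangent space at $\gamma(w)$ is $\im G(w)$. Since $G(w)$ is symmetric, its kernel is the orthogonal complement of this tangent space. Thus, near $w_0$, the space $\ker G(w)$ depends only on $\gamma(w)$.

Client $2$ is free, so $b'\mapsto\gamma(a+b')$ is a submersion from $A_{t,2}(a,b)$ to $M$ near $b$. Every $w$ sufficiently close to $w_0$ therefore has $\gamma(w)=\gamma(a+b')$ for some $b'\in A_{t,2}(a,b)$ close to $b$. By~\eqref{eq:notfree}, $\dim G(w)T<\rho$ for all these $w$.

This inequality says that certain analytic minors vanish. By the identity theorem, it holds throughout the convex set $C$. On each slice $C\cap(w+T)$, the Hessian is the restriction of the form $G$ to $T\times T$, so its rank is less than $\rho$ everywhere.
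\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Any linear functional $w\mapsto\lambda^\top w$ of the pooled table is a sum over records: a record of type $j$ contributes its weight times $\lambda_j$. The program maintains a slice $C$ that contains the pooled table $w$ and is determined by the earlier sums. Initially $C=(0,\infty)^N$.

If $\rho(C)\ge1$, take a subspace $T$ from Lemma~\ref{lem:rank}, fixed in advance for each slice. At most $K$ linear functionals determine $C\cap(w+T)$. Compute them in one round and replace $C$ by this smaller slice. If $\rho(C)=0$, leave $C$ unchanged. In either case, pad the round with zeros to $K$ coordinates.

The initial rank is at most $K$, so $\rho(C)=0$ after $K$ rounds. Then $F$ is affine on the convex set $C$. One more sum evaluates its linear part and determines $F(w)$. The total width is $K^2+1$.
\end{proof}

\end{document}
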